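\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Maas}{\mathcal{M}}
\newcommand{\Resis}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Prob}{\mathscr{P}_\star(V)}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Dimension-Free Linearization of\\ Optimal Transport on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robertson, Wan and Cloninger proved that, near a reference measure, the square of Maas' transportation distance on a weighted graph is approximated by an effective resistance. Their error bound grows with the number of vertices and with the inverse spectral gap. We remove both dependences on graphs of nonnegative entropic Ricci curvature: if two measures have densities within $\delta$ of the stationary one, the relative error is at most $C\sqrt\delta$ for small $\delta$, with $C$ absolute. Under an additional gradient bound, valid on tori, hypercubes and all conjugacy-invariant Cayley graphs, the error has the optimal order $\delta$. We also identify its leading term at the stationary measure, uniformly in the graph. For arbitrary graphs and reference measures, we obtain the optimal first-order constant and show that the spectral gap enters only at second order. Examples show that the uniform bounds can fail without curvature, or away from the stationary measure.
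\end{abstract}

\section{Introduction}

Linearized optimal transport replaces a transportation metric, near a reference measure, by a Hilbert norm that can be computed by solving one linear equation. The value of this replacement depends on the size of the neighborhood in which it is accurate.

In the continuum the neighborhood is large. On a closed manifold of nonnegative Ricci curvature, probability measures $\mu,\nu$ with densities in $[a,b]$ satisfy
\begin{equation}\label{eq:continuum}
b^{-1}\|\mu-\nu\|_{\dot H^{-1}}^2\le \mathcal W_2(\mu,\nu)^2\le a^{-1}\|\mu-\nu\|_{\dot H^{-1}}^2 ;
\end{equation}
see Loeper~\cite{Loe} and Peyre~\cite{Pey}. Neither the dimension nor the diameter appears. This paper proves estimates of the same kind on graphs.

Let $G=(V,E,w)$ be a finite connected graph with positive edge weights and $n\ge2$ vertices. Write $d_x=\sum_y w_{xy}$, $\Vol=\sum_xd_x$ and $p_{xy}=w_{xy}/d_x$. The random walk with transition matrix $P=(p_{xy})$ has stationary distribution $\pi(x)=d_x/\Vol$. Let $L_w$ be the Laplacian matrix, $\Prob$ the set of strictly positive probability vectors, and $\theta(a,b)=\int_0^1a^{1-\lambda}b^\lambda\,d\lambda$ the logarithmic mean. For $\mu\in\Prob$ put $w^{(\mu)}_{xy}=w_{xy}\,\theta\big(\frac{\mu(x)}{\pi(x)},\frac{\mu(y)}{\pi(y)}\big)$.

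\begin{definition}[\cite{Maa,RWC}]
For $\mu,\nu\in\Prob$, the \emph{discrete transportation distance} is given by
\[
\Maas(\mu,\nu)^2=\inf\int_0^1\dot\rho_t^\top L^\dagger_{w^{(\rho_t)}}\dot\rho_t\,dt,
\]
where the infimum is over $\mathcal C^1$ curves in $\Prob$ from $\mu$ to $\nu$. Its linearizations at $\mu$ and at $\pi$ are the resistances
\[
\Resis_\mu(\mu,\nu)=(\nu-\mu)^\top L_{w^{(\mu)}}^\dagger(\nu-\mu),\qquad
\Resis(\mu,\nu)=(\nu-\mu)^\top L_w^\dagger(\nu-\mu).
\]
\end{definition}

The main theorem of Robertson, Wan and Cloninger~\cite[Theorems 1.2 and 2.1]{RWC} states that, when $\varepsilon=\|\nu-\mu\|_2$ is small enough in terms of $G$ and $\mu$,
\begin{equation}\label{eq:rwc}
\frac{1}{1+C_2\varepsilon}\le\frac{\Maas(\mu,\nu)^2}{\Resis_\mu(\mu,\nu)}\le\frac{1}{1-C_1\varepsilon},\qquad
C_1=\frac1{\mu_{\min}},\quad C_2=\frac1{\mu_{\min}}\sqrt{\frac{2\Vol}{\lambda_2(L_{w^{(\mu)}})}} .
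\end{equation}
Here $\mu_{\min}=\min_x\mu(x)$. Suppose that $\mu=\pi$ and $|\nu/\pi-1|=\delta$ everywhere. Then $C_2\varepsilon$ has order $n^2\delta$ on a cycle, and equals $2^d\sqrt d\,\delta$ on the $d$-dimensional hypercube. So the range in which \eqref{eq:rwc} is informative shrinks quickly as the graph grows.

\paragraph{Main contribution.}
Following Erbar and Maas~\cite{EM}, we say that $G$ has \emph{nonnegative entropic curvature} if the relative entropy with respect to $\pi$ is convex along $\Maas$-geodesics. Throughout the paper, $C$ and $c$ denote positive \emph{absolute} constants, which may change from line to line.

\begin{theorem}[Uniform linearization]\label{thm:main}
Let $G$ have nonnegative entropic curvature. Let $\mu,\nu\in\Prob$ satisfy $a\pi\le\mu,\nu\le b\pi$ with $a>0$, and put $\delta=\max_x\frac{|\nu(x)-\mu(x)|}{b\,\pi(x)}$. Then
\[
\frac{\Resis(\mu,\nu)}{b\,\min\{2.59,\ 1+C\sqrt\delta\}}\le\Maas(\mu,\nu)^2\le\frac{\Resis(\mu,\nu)}a .
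\]
\end{theorem}

There is no dependence on the number of vertices, the degrees, the weights or the spectral gap. The upper bound and the factor $2.59$ have short proofs. The substance of the theorem is that the factor tends to $1$ uniformly in $G$. Theorem~\ref{thm:main} is proved in Section~\ref{sec:entropic}.

\paragraph{Second contribution.}
Let $\Delta=P-I$, $P_s=\mathrm e^{s\Delta}$ and $|Du|(x)=\big(\frac12\sum_yp_{xy}(u(y)-u(x))^2\big)^{1/2}$. We say that $G$ satisfies the \emph{strong gradient bound} if
\begin{equation}\label{eq:SG}
|DP_su|\le P_s|Du|\qquad\text{for all }u\in\mathbb R^V,\ s\ge0 .
\end{equation}
On manifolds, this bound and convexity of the entropy are both equivalent to nonnegative Ricci curvature. Both hold on every conjugacy-invariant weighted Cayley graph (Subsection~\ref{sub:cayley}). This class includes all abelian Cayley graphs and the transposition graph of the symmetric group.

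\begin{theorem}[Optimal rate and leading term]\label{thm:sharp}
Let $G$ have nonnegative entropic curvature and satisfy \eqref{eq:SG}. Then Theorem~\ref{thm:main} holds with $\delta$ in place of $\sqrt\delta$. Moreover, if $\nu=(1+h)\pi\in\Prob$ with $\|h\|_\infty\le\delta\le\frac15$, and $\psi=L_w^\dagger(\nu-\pi)$, then
\[
\Big|\Maas(\pi,\nu)^2-\sum_{\{x,y\}\in E}w_{xy}\Big(1-\frac{h(x)+h(y)}4\Big)(\psi(x)-\psi(y))^2\Big|\le C\delta^{9/8}\,\Resis(\pi,\nu).
\]
\end{theorem}

The sum is at least $(1-\delta/2)\Resis(\pi,\nu)$. We therefore recover the constants of \eqref{eq:continuum} on a neighborhood whose size does not depend on the graph.

\begin{corollary}
There is an absolute $\delta_0>0$ such that, for every $G$ as in Theorem~\ref{thm:sharp} and every $\nu\in\Prob$ with $\|\nu/\pi-1\|_\infty\le\delta\le\delta_0$,
\[
\frac{\Resis(\pi,\nu)}{1+\delta}\le\Maas(\pi,\nu)^2\le\frac{\Resis(\pi,\nu)}{1-\delta}.
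\]
\end{corollary}

Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:sharp}. An error of order $\delta$ already occurs on the triangle. We do not claim that the exponent $9/8$ is optimal, and we do not know whether the rate $\delta$ holds without \eqref{eq:SG}.

\paragraph{Third contribution.}
Uniform linearization fails on binary trees, and it fails on cycles at nonstationary reference measures (Subsection~\ref{sub:examples}). In the full generality of \eqref{eq:rwc} we prove the following.

\begin{theorem}[Arbitrary graphs]\label{thm:general}
Let $G$ be connected and let $\mu\ne\nu$ belong to $\Prob$. Suppose $\delta=\|\nu/\mu-1\|_\infty<1$, and put $\kappa^2=\Vol\cdot\Resis_\mu(\mu,\nu)/\mu_{\min}^2$. Then
\[
1-\frac\delta2-\frac{\kappa^2}3\le\frac{\Maas(\mu,\nu)^2}{\Resis_\mu(\mu,\nu)}\le\frac1\delta\log\frac1{1-\delta}.
\]
The coefficient $\frac12$ on the left cannot be decreased.
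\end{theorem}

In the notation of \eqref{eq:rwc}, the lower bound is at least $1-\frac12C_1\varepsilon-\frac16(C_2\varepsilon)^2$. Thus the spectral gap enters only at second order, and both sides of \eqref{eq:rwc} are improved whenever $C_2\varepsilon\le\frac12$. Theorem~\ref{thm:general} is proved in Section~\ref{sec:general}.

\subsection{Related work}

The closest earlier result is \eqref{eq:rwc}. It is also observed in~\cite{RWC} that $C_1\varepsilon$ and $C_2\varepsilon$ may be replaced by $\delta$ and $\sqrt2\kappa$. When $\mu=\pi$ and $|\nu/\pi-1|\equiv\delta$, the latter is still at least $n\delta$. The infinitesimal relation between discrete transport and resistance also appears in~\cite{SS}. Gigli and Maas~\cite{GM} compare $\Maas$ with $\mathcal W_2$ on fine tori of fixed dimension, up to additive errors.

In the continuum, the lower bound in \eqref{eq:continuum} follows from a supremum bound on the densities along a geodesic~\cite{Loe,Pey}. Ambrosio, Stra and Trevisan~\cite{AST} gave a dual argument based on the viscous Hamilton--Jacobi equation; see also~\cite{LZ}. Linearization at nonuniform reference measures is studied in~\cite{GHMS}. These arguments use transport maps or the chain rule, which graphs lack. Our proofs allow the densities along a curve to be arbitrarily large.

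Entropic curvature was introduced in~\cite{EM,Mie}, and its gradient estimates are developed in~\cite{EF}. Conjugacy-invariant walks are known to have nonnegative entropic curvature~\cite{EHMT} and nonnegative Bakry--\'Emery curvature~\cite{HHPS}.

Several tools below are borrowed. The device of adding motionless mass is used in~\cite[Lemma 2]{Pey}. Lemma~\ref{lem:Phi} is an integrated form of the evolution variational inequality of~\cite{EM}. Lemma~\ref{lem:energy} and the bound on $|Dh_s|$ in Lemma~\ref{lem:f} follow the usual semigroup interpolation~\cite{BGL,EF}. Lemma~\ref{lem:carleson} adapts the classical proof of the Carleson embedding theorem by a bounded subharmonic weight, known as Uchiyama's lemma; see~\cite{PTW}.

\subsection{Organization}

Section~\ref{sec:entropic} sets up the heat flow estimates and proves Theorem~\ref{thm:main}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp} and treats Cayley graphs. Section~\ref{sec:general} proves Theorem~\ref{thm:general} and gives the counterexamples.

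\section{Linearization under nonnegative entropic curvature}\label{sec:entropic}

We first reduce Theorem~\ref{thm:main} to the case $\mu=\pi$. We then bound the distance from below by constructing a function on the simplex whose gradient has almost the smallest possible length.

\subsection{The transportation metric in terms of densities}

Write $\ip uv=\sum_x\pi(x)u(x)v(x)$, with norm $\|\cdot\|$. Put $\nabla_{xy}u=u(y)-u(x)$ and $c_{xy}=\pi(x)p_{xy}=c_{yx}$. For a positive function $m$ define
\begin{align*}
\En_m(u,v)&=\sum_{\{x,y\}\in E}c_{xy}\,\theta(m(x),m(y))\,\nabla_{xy}u\,\nabla_{xy}v,\\
\Gamma_m(u)(x)&=\sum_yp_{xy}\,\partial_1\theta(m(x),m(y))\,(\nabla_{xy}u)^2,\qquad
\Gamma(u,v)(x)=\frac12\sum_yp_{xy}\nabla_{xy}u\,\nabla_{xy}v .
\end{align*}
We abbreviate $\En_m(u)=\En_m(u,u)$, $\Gamma(u)=\Gamma(u,u)=|Du|^2$ and $\En=\En_1$, so that $\En(u,v)=-\ip u{\Delta v}$. The differential of $m\mapsto\En_m(u)$ is $\ip{\cdot}{\Gamma_m(u)}$. The mean $\theta$ is increasing, concave and $1$-homogeneous, and it lies between the harmonic and arithmetic means. In particular $\En_m(u)\le\ip m{\Gamma(u)}$.

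By~\cite[Theorem 4.5]{EM} and homogeneity, nonnegative entropic curvature is equivalent to
\begin{equation}\label{eq:bochner}
\ip{\Delta m}{\Gamma_m(u)}\ge2\,\En_m(u,\Delta u)\qquad\text{for all }m>0,\ u\in\mathbb R^V .
\end{equation}
We use it only in this form.

A \emph{density} is a positive function $r$ with $\ip r1=1$. A $\mathcal C^1$ curve of densities $(r^t)_{t\in[0,1]}$ has potentials $\psi^t$, determined up to constants by $\ip{\dot r^t}u=\En_{r^t}(\psi^t,u)$ for all $u$. Its \emph{action} is
\begin{equation}\label{eq:action}
A=\int_0^1\En_{r^t}(\psi^t)\,dt=\int_0^1\sup_u\big\{2\ip{\dot r^t}u-\En_{r^t}(u)\big\}\,dt .
\end{equation}
The second expression shows that the action is a convex function of the curve. Let $W(r^0,r^1)^2$ be the infimum of the action over curves with these endpoints. For $h$ with $\ip h1=0$, let $f$ be the solution of $-\Delta f=h$ with $\ip f1=0$, and put $R(h)=\En(f)=\ip fh$. Since $L_wu=-\Vol\cdot\pi\Delta u$,
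\[
W(\mu/\pi,\nu/\pi)^2=\Vol\cdot\Maas(\mu,\nu)^2,\qquad R\big((\nu-\mu)/\pi\big)=\Vol\cdot\Resis(\mu,\nu).
\]
Maximizing edge by edge in \eqref{eq:action} shows that a segment $r^t=r^0+th$ has action
\begin{equation}\label{eq:segment}
A\le\int_0^1\sum_{\{x,y\}\in E}\frac{c_{xy}(\nabla_{xy}f)^2}{\theta(r^t(x),r^t(y))}\,dt\le\int_0^1\ip{1/r^t}{\Gamma(f)}\,dt .
\end{equation}
This gives the upper bound in Theorem~\ref{thm:main}.

For the lower bound, let $(r^t)$ be a curve with $r^0,r^1\le b$, and put $h=(r^1-r^0)/b$. The densities $(r^t+b-r^0)/b$ join $1$ to $1+h$, dominate $r^t/b$, and have velocity $\dot r^t/b$. Hence, by \eqref{eq:action},
\begin{equation}\label{eq:reduction}
W(r^0,r^1)^2\ge b\,W(1,1+h)^2,\qquad R(r^1-r^0)=b^2R(h).
\end{equation}
It therefore suffices to prove the following.

\begin{theorem}\label{thm:main2}
Assume \eqref{eq:bochner}. If $\ip h1=0$ and $\|h\|_\infty\le\delta<1$, then
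\[
R(h)\le\min\{2.59,\ 1+C\sqrt\delta\}\;W(1,1+h)^2 .
\]
\end{theorem}

We assume \eqref{eq:bochner} for the rest of this section. The proof of the theorem is completed at its end.

\subsection{Estimates along the heat flow}

Subscripts $s$ denote heat flow time, and unmarked integrals are over $s\in(0,\infty)$. Put $\tn u^2=\int\|u_s\|^2$. If $(z_s)_{s\ge0}$ is continuous and decays exponentially, define
\[
(Sz)_s=\int_s^\infty P_{\sigma-s}z_\sigma\,d\sigma .
\]
Then $u=Sz$ is the solution of $\partial_su+\Delta u=-z$ that vanishes at infinity. Squaring this equation and using $2\ip{\partial_su}{\Delta u}=-\partial_s\En(u)$ gives
\begin{equation}\label{eq:maxreg}
\En(u_0)+\tn{\partial_su}^2+\tn{\Delta u}^2=\tn z^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
Let $(m_s)$ be positive, bounded and $\mathcal C^1$, with $q=\partial_sm-\Delta m\ge0$. If $u=Sz$, then
\[
\En_{m_0}(u_0)+\int\ip{q_s}{\Gamma_{m_s}(u_s)}\le2\int\En_{m_s}(u_s,z_s).
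\]
\end{lemma}

\begin{proof}
By \eqref{eq:bochner},
\[
\partial_s\En_m(u)=\ip{\Delta m+q}{\Gamma_m(u)}-2\En_m(u,\Delta u+z)\ge\ip q{\Gamma_m(u)}-2\En_m(u,z).
\]
Integrate over $(0,\infty)$.
\end{proof}

Let $\eta(a)=a\log a-a+1$. For a density $r$ we write
\[
r_s=P_sr,\quad \ell_s=\log r_s,\quad \tau_s=\min(r_s,2)-1,\quad \xi_s=(r_s-2)_+,\quad \Phi(r)=\int\ip{\eta(r_s)}1 .
\]
Thus $r_s-1=\tau_s+\xi_s$. The ratio $\eta(a)/(a-1)^2$ decreases, and $\eta(a)/(a-1)$ increases for $a>1$. Since $1/\eta(2)<2.59$, it follows that
\begin{equation}\label{eq:eta}
\tau_s^2+\xi_s\le2.59\,\eta(r_s).
\end{equation}

\begin{lemma}\label{lem:Phi}
Let $u=S\ell$. The differential of $\Phi$ at $r$ is $\ip{u_0}\cdot$, and
\begin{equation}\label{eq:fisher}
\int\En_{r_s}(u_s,\ell_s)=\int s\,\En(r_s,\ell_s)=\Phi(r).
\end{equation}
Every curve with $r^0=1$ and action $A$ satisfies $\Phi(r^t)\le A/2$ for all $t$.
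\end{lemma}

\begin{proof}
The first claim follows from $\eta'=\log$. Since $\theta(a,b)(\log a-\log b)=a-b$,
\[
\En_{r_s}(u_s,\ell_s)=\En(u_s,r_s)=\int_s^\infty\En(\ell_\sigma,r_\sigma)\,d\sigma=\ip{\eta(r_s)}1,
\]
which gives \eqref{eq:fisher}. Lemma~\ref{lem:energy} with $m_s=r_s$ now yields $\En_r(u_0)\le2\Phi(r)$. Along a curve we thus have $|\frac d{dt}\Phi(r^t)|\le(2\Phi(r^t)\En_{r^t}(\psi^t))^{1/2}$. Integrating from $\Phi(1)=0$ proves the last claim.
\end{proof}

Now fix $h\ne0$ with $\ip h1=0$ and $\|h\|_\infty\le\delta\le\frac15$. Write $h_s=P_sh$, so that $f=\int h_s$ and $R:=R(h)=2\int\|h_s\|^2$. We let $f$ evolve faster than the density, by setting
\[
\alpha=\sqrt\delta,\qquad N=1/\alpha>2,\qquad v_s=P_{Ns}f,\qquad\phi_s=(N+1)h_{Ns}.
\]
Then
\begin{equation}\label{eq:v}
v=S\phi,\qquad v_0=f,\qquad\|\phi_s\|_\infty\le2\alpha,\qquad2\int\En(v_s,\phi_s)=(1+\alpha)R .
\end{equation}
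For any $u=Sz$, Fubini's theorem and the identity $\int_0^\sigma(-\Delta)h_{\sigma+(N-1)s}\,ds=\frac{h_\sigma-h_{N\sigma}}{N-1}$ give
\begin{equation}\label{eq:cross}
\int\En(u_s,\phi_s)=\frac{N+1}{N-1}\int\ip{z_s}{h_s-h_{Ns}} .
\end{equation}

\begin{lemma}\label{lem:carleson}
If $u=Sz$, then $\int\ip{\Gamma(\phi_s)}{\Gamma(u_s)}\le C\alpha^2\tn z^2$. Also, $\int\ip{\Gamma(\phi_s)}{\Gamma(v_s)}\le C\alpha^2R$.
\end{lemma}

\begin{proof}
Put $\tilde u_s=u_{s/N}$ and $\tilde z=-\partial_s\tilde u-\Delta\tilde u$, and let $I=\delta^{-2}\int\ip{\Gamma(h_s)}{\Gamma(\tilde u_s)}$. We apply Lemma~\ref{lem:energy} to $\tilde u$ with the weight $m_s=2-(h_s/\delta)^2\in[1,2]$. Here $q_s=2\delta^{-2}\Gamma(h_s)$. Moreover $\Gamma_m\ge\frac12\Gamma$, because $\partial_1\theta(a,b)=\int_0^1(1-\lambda)(b/a)^\lambda d\lambda\ge\frac14$ on $[1,2]^2$. So the left side in that lemma is at least $I$.

On the right side, summation by parts gives
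\[
\En_m(\tilde u,\tilde z)=-\sum_x\pi(x)\tilde z(x)\sum_yp_{xy}\,\theta(m(x),m(y))\nabla_{xy}\tilde u .
\]
Since $|\theta(m(x),m(y))-m(x)|\le2|\nabla_{xy}h_s|/\delta$, the inner sum has modulus at most $2|\Delta\tilde u|+4\delta^{-1}|Dh_s||D\tilde u|$. Therefore $I\le\tn{\tilde z}(4\tn{\Delta\tilde u}+8\sqrt I)$, and so $I\le C(\tn{\partial_s\tilde u}^2+\tn{\Delta\tilde u}^2)$. Undoing the change of time,
\[
\int\ip{\Gamma(\phi_s)}{\Gamma(u_s)}=\frac{(N+1)^2}N\delta^2I\le C\delta^2\big(\tn{\partial_su}^2+N^2\tn{\Delta u}^2\big).
\]
The first claim follows from \eqref{eq:maxreg} and $\delta N=\alpha$. The second follows from $\tn{\partial_sv}^2=N^2\tn{\Delta v}^2=NR/2$.
\end{proof}

\subsection{The lower bound}

Let $\chi(a)=\min\{1,(3-a)_+\}$. The next proposition is the main step. The source $\phi$ is switched off where the density is large. The resulting error is absorbed by making the weight slightly concave.

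\begin{proposition}\label{prop:key}
Let $r$ be a density, $z_s=\chi(r_s)\phi_s$ and $u=Sz$. Then
\[
\En_r(u_0)\le R+C\alpha\,(R+\Phi(r)).
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi(r)$. We have $u=v-S\zeta$ with $\zeta_s=(1-\chi(r_s))\phi_s$. By \eqref{eq:eta} and \eqref{eq:v}, $\tn\zeta^2\le4\alpha^2\int\pi\{r_s>2\}\le C\alpha^2\Phi$. Hence \eqref{eq:v}, \eqref{eq:cross} and Lemma~\ref{lem:carleson} give
\begin{equation}\label{eq:unweighted}
2\int\En(u_s,\phi_s)\le R+C\alpha(R+\Phi),\qquad\int\ip{\Gamma(\phi_s)}{\Gamma(u_s)}\le C\alpha^2(R+\Phi).
\end{equation}
Define
\[
\beta(a)=\int_0^a\frac{d\lambda}{\log(\mathrm e+\lambda)},\qquad\omega(a)=a+\alpha\beta(a),\qquad m_s=\omega(r_s).
\]
Then $a\le\omega(a)\le2a$, $\omega$ is increasing and $2$-Lipschitz, and $1\le\omega(1)\le1+\alpha$. Since $\beta$ is concave,
\[
q_s(x)=\alpha\sum_yp_{xy}B(r_s(x),r_s(y))\ge0,\qquad B(a,b):=\beta(a)+\beta'(a)(b-a)-\beta(b)\ge0 .
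\]

Fix $s$ and an edge $\{x,y\}$, labeled so that $a=r_s(x)\ge b=r_s(y)$. With $\Theta=\theta(\omega(a),\omega(b))$,
\begin{equation}\label{eq:split}
\Theta\nabla_{xy}z=\omega(1)\nabla_{xy}\phi+\big(\Theta\chi(a)-\omega(1)\big)\nabla_{xy}\phi+\Theta\big(\chi(b)-\chi(a)\big)\phi(y).
\end{equation}
We estimate the contributions of these three terms to $2\int\En_m(u,z)$. By \eqref{eq:unweighted}, the first contributes at most $R+C\alpha(R+\Phi)$.

For the second, we have $|\Theta\chi(a)-\omega(1)|\le C(\sqrt{\eta(a)}+\sqrt{\eta(b)})$. Indeed, if $a\le2$, the left side is at most $2\max(|a-1|,|b-1|)$ and \eqref{eq:eta} applies. If $a>2$, it is at most $6$, while $\eta(a)\ge\eta(2)$. By Cauchy--Schwarz and \eqref{eq:unweighted}, the second term contributes at most
\[
C\int\ip{\sqrt{\eta(r_s)}}{|D\phi_s||Du_s|}\le C\alpha(R+\Phi).
\]

For the third, we claim that
\begin{equation}\label{eq:twopoint}
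\frac{\Theta^2(\chi(b)-\chi(a))^2}{\partial_1\theta(\omega(a),\omega(b))}\le C\,\eta(a)B(a,b).
\end{equation}
We may assume $a>2$ and $b<3$, since otherwise the left side vanishes. Then $\Theta\le2\theta(a,3)\le Ca/\log a$. Chebyshev's integral inequality and $a\ge b$ give
\[
\omega(a)\,\partial_1\theta(\omega(a),\omega(b))=\int_0^1(1-\lambda)\,\omega(a)^{1-\lambda}\omega(b)^\lambda\,d\lambda\ge\Theta/2 .
\]
Also $0\le\chi(b)-\chi(a)\le\min(1,a-b)\le4(a-b)/a$. So the left side of \eqref{eq:twopoint} is at most $C(a-b)^2/\log a$. On the other hand, $\eta(a)\ge c\,a\log a$, and since $|\beta''|$ decreases,
\[
B(a,b)\ge\tfrac12|\beta''(a)|(a-b)^2\ge\frac{c\,(a-b)^2}{a\log^2a}.
\]
This proves \eqref{eq:twopoint}.

Now group the edges by their endpoint $x$ of larger density, and apply Cauchy--Schwarz at each $x$. By \eqref{eq:twopoint} and $\|\phi_s\|_\infty\le2\alpha$, the third term contributes at most
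\[
4\alpha\int\ip{\sqrt{\Gamma_{m_s}(u_s)}}{\sqrt{C\eta(r_s)q_s/\alpha}}\le\int\ip{q_s}{\Gamma_{m_s}(u_s)}+C\alpha\Phi .
\]
The last integral cancels against the left side of Lemma~\ref{lem:energy}. Since $r\le m_0$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
For every $\delta<1$, inequality \eqref{eq:eta} and Lemma~\ref{lem:Phi} give
\[
R=2\int\|h_s\|^2\le2\cdot2.59\,\Phi(1+h)\le2.59\,W(1,1+h)^2 .
\]
Taking $C\ge4$, we may therefore assume $\delta\le\frac15$. Put $U(a)=\int_1^a\chi(\lambda)\,d\lambda$ and
\[
\Psi(r)=\int\ip{\phi_s}{U(P_sr)} .
\]
This is a $\mathcal C^1$ function of the density $r$. Its differential is $\ip{u_0}\cdot$, with $u$ as in Proposition~\ref{prop:key}. Since $U(a)=a-1$ for $a\le2$, we have $\Psi(1)=0$ and $\Psi(1+h)=(N+1)\int\ip h{h_{(N+1)s}}=R$.

Consider a curve from $1$ to $1+h$ with action $A$. We may assume $A\le R$, so that $\Phi\le R/2$ along the curve. By Cauchy--Schwarz and Proposition~\ref{prop:key},
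\[
R=\int_0^1\frac d{dt}\Psi(r^t)\,dt\le\sqrt A\,\sqrt{(1+C\alpha)R}.
\]
Thus $R\le(1+C\sqrt\delta)A$.
\end{proof}

\section{The leading term of the linearization error}\label{sec:sharp}

In this section we assume \eqref{eq:bochner} and \eqref{eq:SG}. We keep the notation $h,\delta,\alpha,N,f,R,v,\phi$, with $\delta\le\frac15$, and we put $g=|Df|$ and $F=g^2$.

\begin{theorem}\label{thm:sharp2}
We have $\big|W(1,1+h)^2-R+\frac12\ip hF\big|\le C\delta^{9/8}R$.
\end{theorem}

Since $\ip hF=\sum_{\{x,y\}\in E}c_{xy}\frac{h(x)+h(y)}2(\nabla_{xy}f)^2$, this is the expansion in Theorem~\ref{thm:sharp}. Together with the factor $2.59$ in Theorem~\ref{thm:main2}, it gives $R\le(1+C\delta)W(1,1+h)^2$ for all $\delta<1$. The rest of Theorem~\ref{thm:sharp} then follows from \eqref{eq:reduction}.

We first control the region where the density is large. We then show that almost minimizing curves stay close to the segment, and deduce Theorem~\ref{thm:sharp2}.

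\subsection{Gradient estimates where the density is large}

\begin{lemma}\label{lem:f}
For $s>0$ we have $|Dh_s|\le\delta/\sqrt{2s}$, $|D(f-P_sf)|\le\delta\sqrt{2s}$, and
\begin{equation}\label{eq:submean}
g\le P_sg+\delta\sqrt{2s},\qquad F-P_sF\le2\delta\sqrt{2s}\,g .
\end{equation}
Moreover $\En(F)\le C\delta^2R$.
\end{lemma}

\begin{proof}
By \eqref{eq:SG} and Jensen's inequality, $\Gamma(P_su)\le P_s\Gamma(u)$. Hence
\[
\delta^2\ge P_s(h^2)-h_s^2=2\int_0^sP_\sigma\Gamma(h_{s-\sigma})\,d\sigma\ge2s\,\Gamma(h_s).
\]
The second bound follows from $f-P_sf=\int_0^sh_\sigma\,d\sigma$. Combined with \eqref{eq:SG}, it gives the first half of \eqref{eq:submean}. The second half follows from $P_sF\ge(P_sg)^2\ge(g-\delta\sqrt{2s})_+^2$.

Differentiating $\Gamma(P_sf)\le P_sF$ at $s=0$ gives $-\Delta F\le2\Gamma(f,h)$. Summing by parts,
\[
\En(F)\le2\ip F{\Gamma(f,h)}=2\ip{h^2}F-2\ip h{\Gamma(F,f)}\le2\delta^2R+2\delta\sqrt{R\,\En(F)} .
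\]
This proves the last claim.
\end{proof}

Fix a density $r$. For a family $(\gamma_s)$ of nonnegative functions, put
\[
Y(\gamma)=\int s^{-1/2}\ip{\xi_s}{\gamma_s},\qquad Z=\int\ip{\xi_s}1\le C\Phi(r).
\]

\begin{lemma}\label{lem:recursion}
Let $(\gamma_s)$ be continuous, bounded and nonnegative. Suppose that $\gamma_s\le P_{3s}\gamma_{4s}+\frac12\sqrt s+n_s$, where $n_s\ge0$. Then
\[
Y(\gamma)\le C\Big(Z+\int\pi\{\gamma_s>\sqrt s/4\}+\int s^{-1/2}\ip{r_s}{n_s}\Big).
\]
\end{lemma}

\begin{proof}
Let $K(s)=\ip{r_s}{(\gamma_s-\sqrt s)_+}$. Then $Y(\gamma)\le Z+\int s^{-1/2}K(s)$, and the last integral is finite because $\gamma$ is bounded. By Jensen's inequality,
\[
(\gamma_s-\sqrt s)_+\le n_s+P_{3s}\big(\gamma_{4s}-\tfrac12\sqrt s\big)_+\le n_s+P_{3s}\Big((\gamma_{4s}-2\sqrt s)_++\tfrac32\sqrt s\,\mathbf 1_{\{\gamma_{4s}>\sqrt s/2\}}\Big).
\]
Pair this with $r_s$ and use $r_{4s}\le2+\xi_{4s}$. We obtain
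\[
K(s)\le K(4s)+\ip{r_s}{n_s}+\tfrac32\sqrt s\,\big(2\pi\{\gamma_{4s}>\sqrt{4s}/4\}+\ip{\xi_{4s}}1\big).
\]
Multiply by $s^{-1/2}$ and integrate. The first term on the right is absorbed, because $\int s^{-1/2}K(4s)=\frac12\int s^{-1/2}K(s)$.
\end{proof}

\begin{lemma}\label{lem:Y}
We have $Y(g)\le C(\sqrt{RZ}+Z)$. If $r\ge\frac14$ and $u=S\ell$, then $\tn\ell^2\le C\Phi(r)$ and $Y(|Du|)\le C\Phi(r)$.
\end{lemma}

\begin{proof}
Let $0<\lambda\le1$. By \eqref{eq:submean} and $\sqrt6\,\delta\le\frac12$, Lemma~\ref{lem:recursion} applies to $\gamma_s=\lambda g$ with $n_s=0$. It gives $\lambda Y(g)\le C(Z+\lambda^2R)$. Optimizing over $\lambda$ proves the first claim.

Now let $r\ge\frac14$ and $\Phi=\Phi(r)$. The bound on $\tn\ell$ holds because $\log^2a\le C\eta(a)$ for $a\ge\frac14$. We have $u_s=P_{3s}u_{4s}+\int_s^{4s}P_{\sigma-s}\ell_\sigma\,d\sigma$. By \eqref{eq:SG}, Lemma~\ref{lem:recursion} applies to $\gamma_s=|Du_s|$ with
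\[
n_s=\int_s^{4s}P_{\sigma-s}\Big(|D\ell_\sigma|-\frac1{4\sqrt\sigma}\Big)_+d\sigma,
\qquad
\int s^{-1/2}\ip{r_s}{n_s}=\int\ip{r_s}{(\sqrt s\,|D\ell_s|-\tfrac14)_+}.
\]
Put $i_s=\Gamma(r_s,\ell_s)$, so that $i_s\ge\theta(r_s,\frac14)|D\ell_s|^2$. Where $r_s\le2$, the inequality $(a-\frac14)_+\le a^2$ gives $r_s(\sqrt s|D\ell_s|-\frac14)_+\le8s\,i_s$. Where $r_s>2$, we have $r_s^2\le C\eta(r_s)\theta(r_s,\frac14)$, and so $r_s\sqrt s|D\ell_s|\le C(s\,i_s+\eta(r_s))$. By \eqref{eq:fisher}, the last displayed integral is at most $C\Phi$.

It remains to bound $\int\pi\{\gamma_s>\sqrt s/4\}$. Put $k_s=u_s-P_su_0$, so that $\gamma_s\le P_s\gamma_0+|Dk_s|$. The inequalities of Markov and Jensen give
\[
\pi\{\gamma_s>\sqrt s/4\}\le\frac{16}{\sqrt s}\ip{(\gamma_0-\sqrt s/16)_+}1+\frac{64}s\En(k_s).
\]
The first term integrates to $256\,\En(u_0)$. For the second, $k_0=0$ and Hardy's inequality give
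\[
\int\En(k_s)/s\le\tn{\Delta k}\,\tn{k_s/s}\le2\,\tn{\Delta k}\,\tn{\partial_sk}.
\]
By \eqref{eq:maxreg} and $\int\|\Delta P_su_0\|^2=\frac12\En(u_0)$, both contributions are at most $C\tn\ell^2\le C\Phi$.
\end{proof}

\subsection{Almost minimizing curves}

We measure the deviation of a density $r$ from the point $1+th$ of the segment by
\[
Q_t(r)=\int\|\tau_s-th_s\|^2+\int\ip{\xi_s}1,\qquad0\le t\le1 .
\]

\begin{proposition}\label{prop:Q}
For every density $r$ and every $t\in[0,1]$,
\begin{align}
Q_t(r)&\le C\Big(\Phi(r)-\frac t2\ip fr+\frac{t^2}4R+\delta R\Big),\label{eq:Q1}\\
\ip{r-1-th}F&\le C\delta\big(\sqrt{R\,Q_t(r)}+Q_t(r)\big).\label{eq:Q2}
\end{align}
\end{proposition}

\begin{proof}
Let $|k|\le\frac15$. The function $a\mapsto\eta(a)-k(a-1)+\mathrm e^k-1-k$ has second derivative $1/a$. It vanishes, together with its derivative, at $a=\mathrm e^k\le\mathrm e^{1/5}<2$. It is therefore at least $c\big((\min(a,2)-\mathrm e^k)^2+(a-2)_+\big)$. Expanding $\mathrm e^k$ gives
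\[
(\min(a,2)-1-k)^2+(a-2)_+\le C\big(\eta(a)-k(a-1)+\tfrac12k^2+|k|^3\big).
\]
Take $a=r_s(x)$ and $k=th_s(x)$, and integrate in $x$ and $s$. Since $\int\ip{h_s}{r_s-1}=\frac12\ip fr$, this proves \eqref{eq:Q1}.

By the spectral theorem and Frullani's integral,
\[
\log2\cdot\ip{r-1-th}F=\int\frac1s\ip{\tau_s-th_s+\xi_s}{F-P_sF},\qquad\int\frac{\|F-P_sF\|^2}{s^2}\le C\En(F).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:f}, the part involving $\tau_s-th_s$ is at most $C\delta\sqrt{R\,Q_t(r)}$. By \eqref{eq:submean}, the part involving $\xi_s$ is at most $C\delta Y(g)$. Lemma~\ref{lem:Y} and $Z\le Q_t(r)$ now give \eqref{eq:Q2}.
\end{proof}

\begin{proposition}\label{prop:mixed}
Let $r\ge\frac14$ be a density, $u=S\ell$ and $0\le\lambda\le1$. Then
\[
\En_r(f+\lambda u_0)\le R+\lambda\ip fr+C(\alpha+\lambda^2)(R+\Phi(r)).
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi(r)$, $X=\ip fr$ and $\bar u=v+\lambda u$. By \eqref{eq:eta}, $|X|=2|\int\ip{h_s}{\tau_s+\xi_s}|\le C(R+\Phi)$. Lemma~\ref{lem:energy} with $m_s=r_s$, together with \eqref{eq:fisher}, gives
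\[
\En_r(f+\lambda u_0)\le2\int\En_{r_s}(\bar u_s,\phi_s)+2\lambda\int\En_{r_s}(v_s,\ell_s)+2\lambda^2\Phi .
\]
The second integral equals $\int\ip{h_{Ns}}{r_s}=X/(N+1)$, which is at most $C\alpha(R+\Phi)$.

In the first integral we replace $\En_{r_s}$ by $\En$. Since $|\theta(a,b)-1|\le|a-1|+|b-1|$, the error is at most
\[
2\int\ip{|\tau_s|+\xi_s}{|D\bar u_s||D\phi_s|}.
\]
By Cauchy--Schwarz, Lemma~\ref{lem:carleson} and $\tn\tau^2+\tn\ell^2\le C\Phi$, the part involving $\tau_s$ is at most $C\alpha(R+\Phi)$. Lemma~\ref{lem:f} gives $|D\phi_s|\le2\alpha/\sqrt s$ and $|Dv_s|\le g+\sqrt s$. So the part involving $\xi_s$ is at most $C\alpha(Y(g)+Z+Y(|Du|))$. By Lemma~\ref{lem:Y}, this is again at most $C\alpha(R+\Phi)$.

Finally, $2\int\En(v_s,\phi_s)=(1+\alpha)R$. Since $r_s\ge\frac14$, we have $|\ell_s-(r_s-1)|\le C\eta(r_s)$, and \eqref{eq:cross} gives
\[
2\int\En(u_s,\phi_s)\le2\,\frac{N+1}{N-1}\Big(\frac12-\frac1{N+1}\Big)X+C\delta\Phi=X+C\delta\Phi .\qedhere
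\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp2}]
By \eqref{eq:segment}, the segment from $1$ to $1+h$ has action
\begin{equation}\label{eq:Astar}
A_*\le R-\tfrac12\ip hF+\delta^2R\le(1+\delta)R .
\end{equation}
This proves the upper bound, and it uses no curvature assumption.

For the lower bound, first consider a curve from $1$ to $1+h$ with $r^t\ge\frac14$ and action $A\le(1+\delta)R$. By Lemma~\ref{lem:Phi}, $\Phi(r^t)\le R$. Put $X(t)=\ip f{r^t}$, so that $X(0)=0$, $X(1)=R$ and $X'=\En_{r^t}(\psi^t,f)$. Proposition~\ref{prop:mixed} with $\lambda=0$ gives $\int_0^1(X')^2dt\le(1+C\alpha)R^2$. Hence $\int_0^1(X'-R)^2dt\le C\alpha R^2$, and
\begin{equation}\label{eq:X}
|X(t)-tR|\le C\sqrt\alpha\,R .
\end{equation}

Fix $T\in[0,1]$ and let $\lambda=\sqrt\alpha$. Let $u_0^t$ represent the differential of $\Phi$ at $r^t$, as in Lemma~\ref{lem:Phi}. Young's inequality and Proposition~\ref{prop:mixed} give
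\begin{align*}
R+\lambda\Phi(r^T)&=\int_0^T\En_{r^t}(\psi^t,f+\lambda u^t_0)\,dt+\int_T^1\En_{r^t}(\psi^t,f)\,dt\\
&\le\frac A2+\frac R2+\frac\lambda2\int_0^TX(t)\,dt+C\alpha R .
\end{align*}
By \eqref{eq:X}, it follows that $\Phi(r^T)\le T^2R/4+C\sqrt\alpha R$. Then \eqref{eq:Q1} and \eqref{eq:X} give $Q_T(r^T)\le C\delta^{1/4}R$. Thus, by \eqref{eq:Q2}, for every $t$,
\[
\En_{r^t}(f)\le\ip{r^t}F\le R+t\ip hF+C\delta^{9/8}R .
\]
Testing \eqref{eq:action} with $u=f$, we conclude that
\begin{equation}\label{eq:lower}
A\ge R-\tfrac12\ip hF-C\delta^{9/8}R .
\end{equation}

Now take any curve from $1$ to $1+h$ with action $A'\le A_*$. Its average with the segment is bounded below by $\frac14$. By convexity, the average has action at most $(A'+A_*)/2\le(1+\delta)R$. Apply \eqref{eq:lower} to the average and use \eqref{eq:Astar}. This shows that $A'$ also satisfies \eqref{eq:lower}, with a larger absolute constant.
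\end{proof}

\subsection{Example: Cayley graphs}\label{sub:cayley}

Let $V$ be a finite group, and suppose that $w_{xy}$ depends only on the conjugacy class of $x^{-1}y$. We include the short verification of both hypotheses; compare~\cite{EHMT,HHPS}.

The law $k_s$ of the continuous-time walk started at the identity is invariant under conjugation and inversion. Hence $P_su=\sum_yk_s(y)\,u(y\,\cdot)$. Left translations are automorphisms of $G$, so the triangle inequality gives \eqref{eq:SG}. In the same way, convexity in $u$ and concavity in $m$ give
\[
\En_m(P_su)\le\sum_yk_s(y)\,\En_{m(y^{-1}\cdot)}(u)\le\En_{P_sm}(u).
\]
Differentiating at $s=0$ yields \eqref{eq:bochner}.

On the unweighted triangle, take $h=\delta(1,-\frac12,-\frac12)$. Then $\ip hF=\delta R/4$, so $W(1,1+h)^2/R=1-\delta/8+O(\delta^{9/8})$. The linear rate in Theorem~\ref{thm:sharp} is therefore optimal.

\section{Linearization on arbitrary graphs}\label{sec:general}

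We now drop the curvature assumptions and allow any reference measure.

\subsection{The spectral gap enters at second order}

The proof starts from the displacement bound \eqref{eq:apriori}, which is the one used in~\cite{RWC}. We then estimate the deviation of the curve from the segment, rather than from its starting point.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $r^0=\mu/\pi$, $r^1=\nu/\pi$ and $k=r^1-r^0$. In this proof, $f$ is defined by $\En_{r^0}(f,\cdot)=\ip k\cdot$, and $R=\En_{r^0}(f)=\Vol\cdot\Resis_\mu(\mu,\nu)$. Thus $\sqrt R=\kappa\mu_{\min}$.

Along the segment we have $r^t\ge(1-t\delta)r^0$. Its action is therefore at most $R\int_0^1(1-t\delta)^{-1}dt$, which is the upper bound.

For the lower bound it suffices to consider curves with action $A\le R$. Every density $r$ satisfies $\En_r(\mathbf 1_x)\le\ip r{\Gamma(\mathbf 1_x)}\le1$. Since $\pi(x)\dot r^t(x)=\En_{r^t}(\psi^t,\mathbf 1_x)$, we obtain
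\begin{equation}\label{eq:apriori}
|r^t/r^0-1|\le\sqrt A/\mu_{\min}\le\kappa .
\end{equation}
So the edge weights of $\En_{r^t}$ differ from those of $\En_{r^0}$ by a relative amount at most $\kappa$. Consequently,
\[
\pi(x)|\dot r^t(x)-k(x)|=\big|\En_{r^t}(\psi^t-f,\mathbf 1_x)+(\En_{r^t}-\En_{r^0})(f,\mathbf 1_x)\big|\le\En_{r^t}(\psi^t-f)^{1/2}+\kappa\sqrt R .
\]
Put $J=\int_0^1\En_{r^t}(\psi^t-f)\,dt$ and $\bar r=\int_0^1r^t\,dt$. Integration by parts gives
\[
\bar r=\frac{r^0+r^1}2+\int_0^1\Big(\frac12-t\Big)(\dot r^t-k)\,dt\le\Big(1+\frac\delta2+\kappa\sqrt{\frac J{12R}}+\frac{\kappa^2}4\Big)r^0 .
\]
Expanding the square in $J$ and using the concavity of $\theta$,
\[
A=2R+J-\int_0^1\En_{r^t}(f)\,dt\ge2R+J-\En_{\bar r}(f)\ge\Big(1-\frac\delta2-\frac{\kappa^2}4\Big)R+J-\kappa\sqrt{\frac{JR}{12}} .
\]
The last two terms sum to at least $-\kappa^2R/48$, and $\frac14+\frac1{48}<\frac13$.

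For optimality, take the path on five vertices with edge weights $1,\lambda,1,1+\lambda$. Let $\mu=\pi$ and $\nu=(1+h)\pi$, where $h=\delta(1,1,1,-1,-1)$; note that $\ip h1=0$. As $\lambda\to0$, the second edge carries all but a fraction $O(\lambda)$ of the energy of $f$. Hence $\ip h{\Gamma(f)}=(1-O(\lambda))\delta R$. By \eqref{eq:Astar}, the ratio in the theorem is at most $1-(\frac12-O(\lambda))\delta+\delta^2$. For fixed $\lambda$ we have $\kappa^2=O(\delta^2)$, so no coefficient below $\frac12$ is possible.
\end{proof}

\subsection{Examples: Trees and cycles}\label{sub:examples}

\paragraph{The curvature assumption cannot be dropped.}
Let $G$ be the unweighted complete binary tree of depth $2d$, and let $\delta=1/d$. Let $h$ equal $\delta$ and $-\delta$ on the two subtrees of the root, and $0$ at the root. Put $\nu=(1+h)\pi$.

On a tree, $\Resis$ is the sum over edges of the squared mass that crosses the edge. Hence $\Resis(\pi,\nu)\ge c\delta^2$, and the edges at depth $j$ contribute at most $2^{-j}\delta^2$. Let $\sigma$ be $\pi$ conditioned on depth at most $d$. By symmetry, $\Resis(\pi,\sigma)\le\sum_{j\ge1}2^j4^{-j}=1$.

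Join by segments the four measures
\[
\pi,\qquad\pi+\delta^2(\sigma-\pi),\qquad\nu+\delta^2(\sigma-\pi),\qquad\nu .
\]
For large $d$, all densities along these segments are at least $\frac12$. By \eqref{eq:segment}, the first and last segments have squared $\Maas$-length at most $2\delta^4$. On the middle segment the density is at least $c\delta^22^d$ down to depth $d$, so its squared $\Maas$-length is at most $C2^{-d}$. Therefore $\Maas(\pi,\nu)^2/\Resis(\pi,\nu)\to0$ as $d\to\infty$, although $\|\nu/\pi-1\|_\infty\to0$ and all degrees are at most $3$.

\paragraph{The reference measure cannot be arbitrary.}
Let $G$ be the unweighted cycle of even length $n$, and let $\zeta(x)=(-1)^x$ and $\mu=(1+\zeta/2)\pi$. Then $w^{(\mu)}=w/\log3$. Let $h=\pm n^{-1/2}$ on the two halves of the cycle, and put $\nu=\mu+h\pi$. We have $R(h)\ge cn$ and $\Vol\cdot\Resis_\mu(\mu,\nu)=R(h)\log3$.

Join $\mu/\pi$, $1$, $1+h$ and $\nu/\pi$ by segments. Since $R(\zeta)=\frac12$, inequality \eqref{eq:segment} gives $W(\mu/\pi,\nu/\pi)\le C+(1+o(1))\sqrt{R(h)}$. Thus
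\[
\limsup_{n\to\infty}\frac{\Maas(\mu,\nu)^2}{\Resis_\mu(\mu,\nu)}\le\frac1{\log3}<1,
\]
although $\|\nu/\mu-1\|_\infty\to0$ and the cycle satisfies both curvature hypotheses.

\end{document}
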